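# Under-relaxation in proximal gradient schemes for separably regularized quadratic problems: a worst-case speed-up that no steplength rule can match

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a convex quadratic function, with possibly singular Hessian, plus a separable convex term such as an $\ell_1$ penalty. Let $K$ bound the ratio between the largest and the smallest positive eigenvalue found among all the principal submatrices of the Hessian. We construct predetermined steplengths and relaxation parameters in $(0,1]$ with which the proximal gradient method reaches relative accuracy $\varepsilon$ in $O(K\log^2(1/\varepsilon))$ iterations, whenever a solution exists. No momentum or growth condition is used, and the bound does not involve the linear term or the regularizer. For fixed $K\ge2$, its order is optimal for the scheme on this class. We then prove that relaxation is indispensable. For $K=3$ and any prescribed upper bound on the steplengths, there is a problem with a piecewise linear separable regularizer on which the unrelaxed method needs $\exp(c\log^{1/3}(1/\varepsilon))$ iterations, even if its steplengths are chosen with full knowledge of the problem.

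## 1. Introduction

This paper deals with the problem

$$\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\qquad f_0(x)=\tfrac12x^TAx-b^Tx,\qquad f_1(x)=\sum_{i=1}^n\varphi_i(x_i),\tag{1}$$

where $A\neq0$ is symmetric positive semidefinite and each $\varphi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. We assume that a solution $x^*$ exists and set $f^*=f(x^*)$. The main examples are $\ell_1$-regularized least squares, where $A$ is often singular, and box-constrained quadratic programming.

We study the proximal gradient scheme [6, 19]

$$y^{(k)}=\operatorname{prox}_{\alpha_kf_1}\big(x^{(k)}-\alpha_k\nabla f_0(x^{(k)})\big),\tag{2}$$

$$x^{(k+1)}=x^{(k)}+\nu_k\big(y^{(k)}-x^{(k)}\big),\tag{3}$$

with steplengths $\alpha_k>0$ and relaxation parameters $\nu_k\in(0,1]$. Given an upper bound $L$ on the eigenvalues of $A$, we call $x$ an *$\varepsilon$-solution* if

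$$f(x)-f^*\le\varepsilon L\|x^{(0)}-x^*\|^2 .$$

The two parameters are normally assigned different tasks. Speed is expected from $\alpha_k$, often computed by a Barzilai-Borwein (BB) rule [2]. The parameter $\nu_k$ is a safeguard, reduced only when a line search requires it, and methods such as SpaRSA [20] fix $\nu_k\equiv1$.

Crisci, Rebegoldi, Toraldo and Viola [9], building on [10], related the steplength to the *reduced Hessians*, that is, the principal submatrices $A_{\mathcal I\mathcal I}$. For the $\ell_1$ penalty and positive definite $A$, they designed a BB-like rule whose reciprocal lies between the extreme eigenvalues of the current reduced Hessian. Their analysis explains the acceleration observed once the active set settles, but gives no iteration bound. It raises two questions. Do the spectra of the reduced Hessians control the cost of the whole run, even when these matrices are singular and keep changing? If so, is a good rule for $\alpha_k$ enough to achieve that cost?

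The global results known to us do not answer them. Constant steplengths and FISTA need $O(\varepsilon^{-1})$ and $O(\varepsilon^{-1/2})$ iterations, respectively [3]. Silver steplengths need about $\varepsilon^{-0.787}$ [1, 4], essentially the best order for predetermined steplengths on general smooth convex functions [22]. Linear rates hold for the $\ell_1$ penalty [5], but they depend on the data and on the regularization parameter, and the final regime can be preceded by long slow phases [18]. Continuation avoids these phases under restricted eigenvalue assumptions, by changing the problem along the way [21]. The closest result in spirit is due to Cole, Hertrich, Tao and Végh [8]. They solve bounded linear programs in a number of gradient steps polynomial in the dimensions and in condition measures of the matrix, and cubic in the logarithm of the accuracy, by combining a fast gradient method with cost rounding, bisection and variable fixing.

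We answer yes to the first question and, for the class (1), no to the second. Define

$$\gamma=\min\{t>0:\ t\text{ is an eigenvalue of }A_{\mathcal I\mathcal I}\text{ for some }\mathcal I\},\tag{4}$$

and let $K\ge L/\gamma$ be an integer. If $A$ is positive definite, $L/\gamma$ is the usual bound on its condition number.

- A predetermined choice of $(\alpha_k,\nu_k)$ finds an $\varepsilon$-solution of (1) in $O(K\log^2(1/\varepsilon))$ iterations (Theorem 4.1).
- If $\nu_k\equiv1$ and $\alpha_k\le\alpha_{\max}$, with $\alpha_{\max}$ arbitrary, there is a single problem with $K=3$ on which every sequence of steplengths needs $\exp(c\log^{1/3}(1/\varepsilon))$ iterations (Theorem 5.1).
- There is a problem with $K=2$ on which every choice of $(\alpha_k,\nu_k)$ needs $c\log^2(1/\varepsilon)$ iterations (Theorem 5.2).

Thus, for $K=3$, an accuracy guaranteed by $N$ relaxed iterations can cost $\exp(cN^{1/6})$ unrelaxed ones. The upper bound covers every $\ell_1$ penalty. The two lower bounds use other separable regularizers, piecewise linear and quadratic respectively.

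Some ingredients have earlier sources. Alternating many short steps with a long one is known to be effective for certain smooth problems [11, 15]. Our proximity estimate uses the classical exchange argument of separable optimization [14], see also [8], and our outer iteration is an inexact proximal point method [17]. Passing an overshoot from one long step to the next is the idea behind the lower bound of Ma and Chen [16] for gradient descent. Theorem 5.2 adapts a standard argument of rational approximation [13].

Section 2 collects some basic inequalities. Section 3 examines the role of the reduced Hessians. The new rule is analyzed in Section 4, and the lower bounds are presented in Section 5. Section 6 contains concluding remarks, and the longer proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_A=(u^TAu)^{1/2}$, and $\iota_\Omega$ for the indicator function of a set $\Omega$. For a proper, convex, lower semicontinuous $F$, we have $y=\operatorname{prox}_{\alpha F}(x)$ if and only if $(x-y)/\alpha\in\partial F(y)$. Dividing $f$ by $L$ and multiplying the steplengths by $L$ leaves the iterates unchanged, so our proofs take $L=1$.

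**Lemma 2.1.** *Let $L=1$.*

*(i) For every $x$, we have $f(x)-f^*\ge\frac12\|x-x^*\|_A^2$.*

*(ii) If $x^{(k)}\in\operatorname{dom}(f_1)$ and $\alpha_k\nu_k=1$, then $f(x^{(k+1)})\le f(x^{(k)})-\frac12\|x^{(k+1)}-x^{(k)}\|^2$.*

*(iii) If $T\ge1$ iterations with $\alpha_k=\nu_k=1$ lead from $z$ to $x$, then*

$$2T\big(f(x)-f(p)\big)+\|x-p\|^2\le\|z-p\|^2,\qquad\forall\,p\in\operatorname{dom}(f_1).$$

*Proof.* Item (i) follows by expanding $f_0$ at $x^*$ and using $-\nabla f_0(x^*)\in\partial f_1(x^*)$.

For (ii), let $s=x^{(k+1)}-x^{(k)}$. Then $v=-s-\nabla f_0(x^{(k)})\in\partial f_1(y^{(k)})$, and convexity gives

$$f_1(x^{(k+1)})-f_1(x^{(k)})\le\nu_k\big(f_1(y^{(k)})-f_1(x^{(k)})\big)\le v^Ts .$$

It remains to add $f_0(x^{(k+1)})-f_0(x^{(k)})\le\nabla f_0(x^{(k)})^Ts+\frac12\|s\|^2$.

For (iii), sum the inequalities $2(f(x^{(k+1)})-f(p))\le\|x^{(k)}-p\|^2-\|x^{(k+1)}-p\|^2$ of [3, Lemma 2.3] and use (ii). □

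**Lemma 2.2.** *If $F$ is proper, convex and lower semicontinuous and $g\in\partial F(p)$, then*

$$\|x-\operatorname{prox}_{\alpha F}(x)\|\le\|x-p\|+\alpha\|g\|.$$

*Proof.* Let $w=x-\operatorname{prox}_{\alpha F}(x)$. Monotonicity of $\partial F$ gives $(w-\alpha g)^T(x-p-w)\ge0$. Hence $w$ lies in the ball whose diameter joins $\alpha g$ and $x-p$. □

## 3. The spectra of the reduced Hessians

### 3.1. Steplengths within the spectrum

The modified rule of [9] is a quotient $s^TA_{\mathcal I\mathcal I}s/\|A_{\mathcal I\mathcal I}s\|^2$. Whenever it is defined, it belongs to $[1/L,1/\gamma]$. Such steplengths are too short if a reduced Hessian is singular.

**Example 3.1.** For $0<\lambda\le1$, let

$$f(x)=\tfrac12(x_1+2x_2-2)^2+\lambda\|x\|_1,\qquad x^{(0)}=(2,0).$$

Here $L=5$, $\gamma=1$, $x^*=(0,1-\lambda/4)$, and

$$f(x)-f^*\ge\tfrac12(x_1+2x_2-2+\lambda/2)^2+\tfrac\lambda2|x_1|.$$

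If $2x_1-x_2\ge2$, then $x_1+2x_2<0$ or $x_1\ge4/5$, so $f(x)-f^*\ge2\lambda/5$. The quantity $2x_1-x_2$ starts at $4$ and changes by at most $3\lambda\alpha_k\nu_k$ per iteration. Taking $\lambda=100\varepsilon$, any rule with $\alpha_k\nu_k\le1/\gamma$ needs at least $1/(150\varepsilon)$ iterations.

### 3.2. A proximity property

The number $\gamma$ does control a different quantity, namely the error of an arbitrarily long step. Set

$$V=x^*+\ker A,\qquad F=f+\iota_V .$$

These objects are used only in the analysis.

**Theorem 3.1.** *Let $x\in\mathbb R^n$, $\alpha>0$, $y=\operatorname{prox}_{\alpha f_1}(x-\alpha\nabla f_0(x))$ and $p=\operatorname{prox}_{\alpha F}(x)$. Then*

$$\|y-p\|\le\gamma^{-1/2}\|y-x^*\|_A .$$

*Proof.* The function $\psi(w)=f_1(w)-b^Tw+\|w-x\|^2/(2\alpha)$ is separable and strongly convex. Both $w^TAx$ and $w^TAw$ are constant on the translates of $\ker A$. Hence $y$ and $p$ are the unique minimizers of $\psi$ on $y+\ker A$ and on $p+\ker A$, respectively.

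Let $u=y-p$ and $C=\{(t_iu_i)_{i=1}^n:\ t\ge0\}$. Suppose that $0\ne z\in C\cap\ker A$, and rescale $z$ so that $z_i=t_iu_i$ with $t_i\in[0,1]$. Convexity in each coordinate gives

$$\psi(y-z)+\psi(p+z)\le\psi(y)+\psi(p),$$

which contradicts uniqueness.

Therefore the polyhedron $\{w\in C:\ Aw=Au\}$ is bounded, and $u$ is a convex combination of its vertices. If $w$ is a vertex with support $\mathcal I$, the columns of $A$ indexed by $\mathcal I$ are linearly independent. Since $A$ is positive semidefinite, $A_{\mathcal I\mathcal I}$ is then positive definite, and $\gamma\|w\|^2\le w^TAw=u^TAu$. Thus $\gamma\|u\|^2\le\|u\|_A^2=\|y-x^*\|_A^2$. □

## 4. A proximal gradient method with under-relaxed sweeps

By Theorem 3.1, a long step is accurate if the current point is close to $V$ and the direction $y^{(k)}-x^{(k)}$ is close to $\ker A$. We obtain such a direction by increasing $\alpha_k$ slowly while keeping $\alpha_k\nu_k=1/L$. During this *sweep* the iterates make only short moves, while the gradient adjusts to the long steplength. One full step is taken at the end. Successive sweeps stop at decreasing steplengths.

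---

**Algorithm 1** Proximal gradient method with under-relaxed sweeps

Choose $x^{(0)}\in\operatorname{dom}(f_1)$ and an integer $J\ge1$. Set $\eta=1/(200K)$ and

$$T_j=400K\big(2J-j+\lceil\ln(8000K)\rceil\big).$$

For $j=0,1,\dots,J$

STEP 1. Perform $T_j$ iterations of (2)-(3) with $\alpha=1/L$ and $\nu=1$. If $j=J$, stop.

STEP 2. For $i=0,\dots,T_j-1$, perform one iteration with $\alpha=(1-\eta)^{-i}/L$ and $\nu=(1-\eta)^i$.

STEP 3. Perform one iteration with $\alpha=(1-\eta)^{-T_j}/L$ and $\nu=1$.

---

There is no line search, and Step 3 may increase $f$. The key property of a sweep is the following.

**Lemma 4.1.** *Let $L=1$, $\alpha_k\nu_k=1$ and $\alpha_k=(1-\eta)\alpha_{k+1}$ with $0<\eta<1$. Set $d^{(k)}=y^{(k)}-x^{(k)}$ and $s^{(k)}=x^{(k+1)}-x^{(k)}$. Then*

$$\|d^{(k+1)}\|_A^2-\eta\|d^{(k+1)}\|^2\le\|d^{(k)}\|_A^2-\eta\|d^{(k)}\|^2+\|s^{(k)}\|^2+2\eta\|d^{(k)}\|\|s^{(k)}\|.\tag{5}$$

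*Proof.* Write $d=d^{(k)}$, $d'=d^{(k+1)}$, $s=s^{(k)}=d/\alpha_k$ and $w=d'-d$. The subgradients $v^{(k)}=-d^{(k)}/\alpha_k-\nabla f_0(x^{(k)})\in\partial f_1(y^{(k)})$ satisfy

$$\alpha_k\big(v^{(k+1)}-v^{(k)}\big)=\eta d'-w-Ad,\qquad y^{(k+1)}-y^{(k)}=w+s .$$

By monotonicity of $\partial f_1$ and $d^TAs\ge0$, we get $d^TAw\le(\eta d'-w)^T(w+s)$. Since $\|w\|_A\le\|w\|$,

$$\begin{aligned}\|d'\|_A^2-\|d\|_A^2&\le2(\eta d'-w)^T(w+s)+\|w\|^2\\&=\eta\big(\|d'\|^2-\|d\|^2\big)+2\eta\,d^Ts-(1-\eta)\big(\|w\|^2+2w^Ts\big).\end{aligned}$$

The claim follows from $\|w\|^2+2w^Ts\ge-\|s\|^2$. □

**Remark 4.1.** The quotient $\|d^{(k)}\|_A^2/\|d^{(k)}\|^2$ is the reciprocal of the first BB steplength. Up to terms controlled by the decrease of $f$, inequality (5) keeps it below the growth rate $\eta$. Slow growth thus pushes it below the positive spectrum of every reduced Hessian, however often the active set changes.

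**Theorem 4.1.** *Algorithm 1, applied to problem (1), stops after*

$$N\le400K(2J+1)\big(2J+\lceil\ln(8000K)\rceil\big)$$

*iterations, and*

$$f(x^{(N)})-f^*\le4^{-J}L\|x^{(0)}-x^*\|^2 .$$

*In particular, for $0<\varepsilon\le1/2$ and $J=\lceil\log_4(1/\varepsilon)\rceil$, it reaches an $\varepsilon$-solution within $O(K\log^2(1/\varepsilon))$ iterations, with an absolute implied constant.*

*Proof.* The number of iterations is $\sum_{j<J}(2T_j+1)+T_J\le(2J+1)T_0$. Let $L=1$ and set

$$R=\|x^{(0)}-x^*\|,\qquad E_j=2^{-j}R,\qquad\bar\alpha_j=(1-\eta)^{-T_j}.$$

With $t=T_j/(400K)\ge J+\ln(8000K)$, we have $\bar\alpha_j\ge e^{2t}\ge te^t$. Also $\bar\alpha_{j+1}\le e^{-2}\bar\alpha_j$. Consequently,

$$\bar\alpha_j\ge20\cdot2^jT_j,\qquad\bar\alpha_{j+1}\le\bar\alpha_j/6,\qquad T_j\ge1/\eta.\tag{6}$$

Let $z_j$ be the point at which cycle $j$ begins. We prove by induction that there are $p_j\in V$ and $g_j\in\partial F(p_j)$ with

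$$\|z_j-p_j\|\le E_j,\qquad\bar\alpha_j\|g_j\|\le E_j,\qquad\|p_j-x^*\|\le10(R-E_j).\tag{7}$$

For $j=0$, take $p_0=x^*$ and $g_0=0$. Assume (7) and drop the index $j$. Denote by $u^{(0)}$ the output of Step 1, and let $\Gamma=f(u^{(0)})-f^*$. By (6) and (7),

$$2T\big(f(p)-f^*\big)\le2T\|g\|\|p-x^*\|\le20TRE/\bar\alpha\le E^2 .$$

Lemma 2.1(iii) then gives

$$2T\Gamma+\|u^{(0)}-p\|^2\le2E^2,\qquad\text{so that}\qquad\Gamma\le E^2/T\le\eta E^2.\tag{8}$$

For $j=J$, this is the required estimate.

For $j<J$, let $u^{(0)},\dots,u^{(T)}$ be the iterates of Step 2. For $0\le i\le T$, let $w^{(i)}$ be the point (2) computed at $u^{(i)}$ with steplength $a_i=(1-\eta)^{-i}$, and put

$$d^{(i)}=w^{(i)}-u^{(i)},\qquad q^{(i)}=\operatorname{prox}_{a_iF}(u^{(i)}),\qquad D=\max_{i\le T}\|d^{(i)}\|.$$

By Lemma 2.1(ii), the moves $s^{(i)}=u^{(i+1)}-u^{(i)}$ satisfy $\sum_{i<T}\|s^{(i)}\|^2\le2\Gamma$, hence $\sum_{i<T}\|s^{(i)}\|\le\sqrt{2T\Gamma}$. From (8) and Lemma 2.2,

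$$\|u^{(i)}-p\|\le\|u^{(0)}-p\|+\sqrt{2T\Gamma}\le2E,\qquad\|u^{(i)}-q^{(i)}\|\le3E.\tag{9}$$

Summing (5), and using $d^{(0)}=s^{(0)}$ and (8), we obtain

$$\|d^{(i)}\|_A^2\le4\Gamma+\eta D^2+2\eta D\sqrt{2T\Gamma}\le\eta(D+2E)^2 .$$

Moreover, $\|u^{(i)}-x^*\|_A\le\sqrt{2\Gamma}\le\frac32\sqrt\eta\,E$ by Lemma 2.1. Since $\sqrt{\eta/\gamma}\le1/14$, Theorem 3.1 yields

$$\|w^{(i)}-q^{(i)}\|\le\tfrac1{14}\big(D+\tfrac72E\big).\tag{10}$$

Together with (9), this gives $D\le3E+\frac1{14}(D+\frac72E)$, that is, $D\le\frac72E$. The right-hand side of (10) is therefore at most $E/2$.

Step 3 produces $z_{j+1}=w^{(T)}$. Set

$$p_{j+1}=q^{(T)},\qquad g_{j+1}=\big(u^{(T)}-q^{(T)}\big)/\bar\alpha_j\in\partial F(p_{j+1}).$$

We have just proved the first inequality in (7) for $j+1$. The second follows from (6) and (9). The third follows from $\|p_{j+1}-p_j\|\le5E_j$, which is again a consequence of (9). This completes the induction.

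The last assertion is immediate if $K\le1/\varepsilon$. If $K>1/\varepsilon$, the first $K$ iterations already give an $\varepsilon$-solution, by Lemma 2.1(iii). □

**Remark 4.2.** The number $K$ can be exponentially large in $n$, but it is moderate for network problems. Let $A=B^TB$, with $B$ the oriented incidence matrix of a graph with $m$ nodes and maximum degree $\Delta$. The positive eigenvalues of $A_{\mathcal I\mathcal I}$ are those of the Laplacian of a subgraph, so they lie in $[4/m^2,2\Delta]$ [12]. Theorem 4.1 then gives $O(\Delta m^2\log^2(1/\varepsilon))$ iterations for all separable convex arc costs.

## 5. Lower bounds

The next theorem shows that under-relaxation cannot be replaced by a better choice of $\alpha_k$. The problem is fixed before the steplengths are chosen, so adaptive rules and line searches on $\alpha_k$ are covered.

**Theorem 5.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every $\alpha_{\max}>0$, there are a problem (1), with $L=1$, $\gamma\ge1/3$ and piecewise linear $\varphi_i$ (bound constraints allowed), and a starting point, such that scheme (2)-(3) with $\nu_k\equiv1$ and arbitrary $\alpha_k\in(0,\alpha_{\max}]$ needs at least*

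$$\exp\big(c\,\ln^{1/3}(1/\varepsilon)\big)$$

*iterations to reach an $\varepsilon$-solution.*

A fast method must take long steps. We show that, unless very many iterations are performed, some group of long steps amplifies the error enormously on a problem in three variables. A bound constraint then turns this excursion into an error that the remaining steps cannot remove.

### 5.1. A family of test problems in three variables

Let $\ell$ be a large integer and $c_0>0$ a small absolute constant. Set

$$S=2^\ell,\quad q=\lfloor c_0\ell^{1/3}\rfloor,\quad Q=2^q,\quad\delta=Q^{-10},\quad\theta=Q^{-30},\quad\Theta=Q^{100},\quad H=5\ell .$$

Then $H\le Q=S^{o(1)}$ as $\ell\to\infty$. All constants implied by $O(\cdot)$ are absolute. We consider $\nu_k\equiv1$ and positive steplengths $\alpha_0,\dots,\alpha_{N-1}$ with

$$N\le Q,\qquad S/2<\textstyle\sum_k\alpha_k\le S.\tag{11}$$

A *level* is a number $\beta=2^{-h}$ with $h$ an integer in $[\ell/10,\ell/5]$. In particular, $\beta\le1/\Theta$. Given a level and $(\omega,\omega')\in[0,1/10]^2$, define

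$$\lambda_m=\beta2^{|m|}\big(1+\omega+\omega'[m]/H\big),\quad m\in\mathbb Z,\qquad\mu=\lambda_0,$$

where $[m]$ is the projection of $m$ onto $[-H,H]$. For $t\ne0$, let

$$m(t)=\operatorname{sign}(t)\max\{0,\lfloor\log_2|t|\rfloor\},\qquad g(t)=\operatorname{sign}(t)\lambda_{m(t)} .$$

The staircase $g$ is nondecreasing, so $\varphi(t)=\int_0^tg$ is convex and piecewise linear. Furthermore, $\varphi(t)\ge\mu|t|$ and

$$\beta|t|/3\le|v|\le2\beta\max\{1,|t|\},\qquad\forall\,v\in\partial\varphi(t).\tag{12}$$

For an integer $a\ge0$, the test problem and its starting point are

$$G(x)=\tfrac16(x_1+x_2+x_3)^2+\varphi(x_1)+\mu|x_2|,\qquad x^{(0)}=\tfrac\mu2\,(0,\,a,\,-a-3).\tag{13}$$

It has $L=1$, $\gamma=1/3$, and the unique solution $0$. Let $r=(x_1+x_2+x_3)/3$. From $x_2-x_3=x_1+2x_2-3r$ we get

$$G(x)\ge\tfrac\mu2|x_2-x_3|-\mu^2.\tag{14}$$

The integer $a$ acts as a clock. At first $x_1=0$ and $r=-\mu/2$ stay constant, while step $k$ decreases $x_2$ and increases $x_3$ by $\alpha_k\mu/2$. This lasts until $x_2$ reaches zero. Hence, if $a=\lceil\sum_{k<i}\alpha_k\rceil$ and $\alpha_i\ge1$,

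$$x^{(i+1)}=\big(0,\ 0,\ \alpha_i\mu/2+O(\mu)\big).\tag{15}$$

At a given level, step $k$ is *long* if $\alpha_k\beta\ge\Theta$, *short* if $\alpha_k\beta\le1/\Theta$, and *intermediate* otherwise. The largest step is at least $S/(2Q)$, so it is always long. A *link* is a pair $i<j$ of long steps with only short steps between them. For a link and $i<k\le j$, set

$$\pi_k=\prod_{i<l<k}(1-\alpha_l),\qquad\mathcal L_k=\{l:\ i<l<k,\ |\pi_{l+1}|\ge1\},\qquad W_k=\beta\sum_{l\in\mathcal L_k}\alpha_l|\pi_{l+1}| .$$

The link is *resonant* if

$$\Theta^{-1}<\frac{|\pi_j|}{\beta(1+W_j)}<\Theta .$$

Intermediate steps and resonant links are called *cuts*. A *run* is a maximal sequence of long steps whose consecutive members form nonresonant links.

**Lemma 5.1.** *Assume (11). There is a level at which either there are no cuts, or some run $\mathcal R$ satisfies $\prod_{k\in\mathcal R}(\delta\alpha_k\beta/20)\ge S^5$.*

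**Lemma 5.2.** *Assume (11). Let $\mathcal R$ be a run at level $\beta$ with first step $i$, and let $a=\lceil\sum_{k<i}\alpha_k\rceil$. There are integer multiples $\omega,\omega'\in[0,1/10]$ of $\theta$ such that the iterates for (13) satisfy*

$$\max_{k\le N}|x_3^{(k)}|\ge\min\Big\{S^5,\ \prod_{k\in\mathcal R}(\delta\alpha_k\beta/20)\Big\}.$$

*Proofs.* See Appendix A. □

### 5.2. Proof of Theorem 5.1

For each large $\ell$, we form two finite families of problems (13). In both, $\beta$ ranges over all levels and $(\omega,\omega')$ over the grid of Lemma 5.2.

- In $\mathcal F_1$, we take $0\le a\le1/\beta$ and $Z=Q^2\beta S$.
- In $\mathcal F_2$, we take $0\le a\le S$ and $Z=S^4$.

Each problem is included once without constraints, and once with each of the constraints

$$\sigma x_3\le Z\big(1+t/(2Q)\big),\qquad\sigma=\pm1,\quad t=0,\dots,2Q.\tag{16}$$

The sum $R_p^2$ of the values $\|x^{(0)}\|^2$ over $\mathcal F_p$ satisfies

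$$R_1^2\le S^{1/5+o(1)},\qquad R_2^2\le S^{3+o(1)}.\tag{17}$$

*An excursion leaves a permanent error.* Suppose that an unconstrained member reaches $\sigma x_3\ge2Z$. The running maximum of $\sigma x_3$, truncated to $[Z,2Z]$, goes from $Z$ to $2Z$ in at most $Q$ steps. At some step it increases by at least $Z/Q$. One of the constraints (16) therefore leaves the earlier iterates unchanged and reduces $\sigma x_3$ by at least $Z/(2Q)$ at that step.

In this constrained problem, the gradient step does not affect $x_2-x_3$. Projections can only increase $\sigma(x_2-x_3)$, and thresholding $x_2$ changes it by at most $\mu S$ in total. Its initial value is $O(\beta S)$. Since $Z\ge Q^2\beta S$, we obtain $\sigma(x_2^{(N)}-x_3^{(N)})\ge Z/(3Q)$, and (14) gives

$$G(x^{(N)})\ge\beta Z/(7Q).\tag{18}$$

*Every sequence satisfying (11) fails on one family.* Take the level given by Lemma 5.1. If its second alternative holds, Lemma 5.2 and (18) give $G(x^{(N)})\ge S^{19/5-o(1)}$ for a member of $\mathcal F_2$.

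If there are no cuts, all long steps form one run. It is preceded by short steps only, so its clock satisfies $a\le1/\beta$. There are two cases.

- The run has at least two steps. Each factor $\delta\alpha_k\beta/20$ is at least $Q^{89}$, and one is at least $\delta\beta S/(40Q)$. Their product exceeds $2Z$, so (18) applies in $\mathcal F_1$.
- The run is a single step $i$. Then $\alpha_i\ge S/(2Q)$, and (15) gives $x_3^{(i+1)}-x_2^{(i+1)}\ge\alpha_i\beta/3$ for an unconstrained member. The remaining short steps change this difference by at most $1$, and (14) applies.

In both cases, a member of $\mathcal F_1$ has $G(x^{(N)})\ge\beta^2S^{1-o(1)}\ge S^{3/5-o(1)}$. Comparing with (17), for $p=1$ or $p=2$ the direct sum of the problems in $\mathcal F_p$ has error at least $\ell^2R_p^2$.

*Assembling the problem.* Replacing an objective $f$ by $t^2f(\cdot/t)$ and $x^{(0)}$ by $tx^{(0)}$ preserves the Hessian and multiplies all iterates by $t$. Rescale each family so that $R_p^2=\ell^{-2}$.

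Let $\ell_0=\lceil\log_2(1/(2\sqrt\varepsilon))\rceil$, and let $Q_0$ be the value of $Q$ for $\ell_0$. Take the direct sum of both families over

$$\ell_0\le\ell\le\max\{\ell_0,\lceil\log_2(Q_0\alpha_{\max})\rceil\},$$

and add one variable $t$, with objective $\sqrt\varepsilon\,|t|$ and starting value $1$. The resulting problem has $L=1$, $\gamma=1/3$, $x^*=0$ and $\|x^{(0)}\|^2\le2$.

Let $N\le Q_0$. If $\sum_{k<N}\alpha_k\le1/(2\sqrt\varepsilon)$, the added variable contributes an error of at least $\sqrt\varepsilon/2>2\varepsilon$. Otherwise (11) holds for one of the included values of $\ell$, and the error is at least $1$. Thus no iterate with $N\le Q_0$ is an $\varepsilon$-solution. □

### 5.3. Optimality of the dependence on the accuracy

For fixed $K\ge2$, no choice of the two parameters improves the order in Theorem 4.1.

**Theorem 5.2.** *There is $c>0$ such that, for every sufficiently small $\varepsilon>0$, there are a problem (1), with $L=1$, $\gamma=1/2$ and quadratic $\varphi_i$, and a starting point, for which scheme (2)-(3) needs at least $c\ln^2(1/\varepsilon)$ iterations to reach an $\varepsilon$-solution, whatever the values $\alpha_k>0$ and $\nu_k\in(0,1]$.*

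*Proof.* See Appendix B. □

## 6. Conclusions

We have shown that the positive spectra of the reduced Hessians bound the global cost of the proximal gradient scheme on separably regularized convex quadratic problems. For fixed $K\ge2$, the optimal worst-case number of iterations has order $\log^2(1/\varepsilon)$. For $K\ge3$, no rule for the steplength alone achieves any polylogarithmic bound. The relaxation parameter, usually regarded as a safeguard, is thus a source of acceleration in its own right.

We do not know whether the unrelaxed method needs a positive power of $1/\varepsilon$ iterations, or whether Theorem 5.1 holds with the $\ell_1$ norm as the regularizer. We have not determined the best dependence on $K$. The constants in Algorithm 1 are conservative, and we make no claim about its practical performance. Remark 4.1 suggests using the BB quotient to adapt the growth rate of the sweeps.

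## Appendix A. Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Let $\Delta=4\lfloor\ell/(80q)\rfloor$ and $h_t=\lceil\ell/10\rceil+t\Delta$ for $t=0,\dots,q+1$. For large $\ell$, these numbers are at most $\ell/5$, and $\Delta>400q$.

The counts $\#\{k:\alpha_k\ge2^{h_t}\}$ lie between $1$ and $2^q$. Hence, for some $t\le q$ and $p\ge1$, exactly $p$ steps are at least $2^{h_t+\Delta}$, and at most $2p$ steps are at least $2^{h_t}$. Consider the levels $2^{-h}$ with

$$h_t+\Delta/4\le h\le h_t+\Delta/2 .$$

At these levels, only the latter steps can fail to be short. Each of them is intermediate for at most $200q$ levels.

The steps inside a link are smaller than both its ends. A link is thus determined by its smaller end and a direction, so at most $4p$ different links occur at these levels. Each is resonant for at most $200q$ levels, because $\beta(1+W_j)$ at least doubles when $\beta$ doubles. Some level therefore has at most $4800qp/\Delta$ cuts.

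The number of runs exceeds the number of cuts by at most one. If this level has a cut, it has at most $9600qp/\Delta$ runs. One of them contains at least $\Delta/(9600q)$ of the $p$ largest steps, each of which has $\alpha_k\beta\ge2^{\Delta/2}$. Every long step satisfies $\delta\alpha_k\beta/20\ge\sqrt{\alpha_k\beta}\ge1$. The product over this run is then at least $2^{\Delta^2/(38400q)}$. Since $\Delta\ge\ell/(40q)$ and $q^3\le c_0^3\ell$, this exceeds $S^5$ for $c_0$ small enough. □

*Proof of Lemma 5.2.* For (13), an iteration reads

$$x^+=x-\alpha\big(r\mathbf 1+v^+\big),\qquad v^+=(v_1^+,v_2^+,0),$$

where $v_1^+\in\partial\varphi(x_1^+)$ and $v_2^+\in\mu\,\partial|\cdot|(x_2^+)$. At an iterate $x$, with $v$ the subgradient from the step that produced it, define

$$\bar v=(v_1+v_2)/3,\qquad z=x-r\mathbf 1,\qquad e=r+\bar v .$$

A direct computation gives

$$e^+=(1-\alpha)(e+\bar v^+-\bar v),\qquad z_1^+=z_1-\tfrac\alpha3(2v_1^+-v_2^+),\qquad z_2^+=z_2+\tfrac\alpha3(v_1^+-2v_2^+).\tag{A.1}$$

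We first construct reference trajectories that avoid the breakpoints, and then show that the iterates follow them.

**Step 1: reference trajectories.** To the first step $i$ of the run, attach the set $\mathcal T_i=\{\alpha_i/6\}$. For each link $(i,j)$ of the run, define

$$\mathcal T_j=\{\pm2\alpha_j/9\}\cup\{-\tfrac23\alpha_j\pi_j\kappa:\ \kappa\in\mathcal T_i\}.$$

These sets have at most $2Q$ elements and do not depend on $(\omega,\omega')$. A number $\tau$ is *admissible at $i$* if

$$\tau=\kappa\lambda_m,\qquad\kappa\in\mathcal T_i,\qquad|m|<H,\qquad|\tau|\ge2^{|m|+1}.$$

For such $\tau$ and $i<k\le j$, set

$$\rho_k=\pi_k\tau,\qquad D_k=\sum_{l\in\mathcal L_k}\alpha_lg(\rho_{l+1}),\qquad M_k=|\tau|(1+W_k),$$

$$\hat z_{1,k}=-\tau-\tfrac23D_k,\qquad\hat z_{2,k}=\zeta\tau+\tfrac13D_k,$$

where $\zeta=-1$ for the first link and $\zeta=1/2$ for the others. By (12), $|D_k|\le2W_k|\tau|$, so $|\hat z_{1,k}|,|\hat z_{2,k}|\le2M_k$.

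Let $\mathcal B=\{0\}\cup\{\pm2^t:t\in\mathbb Z\}$. We claim that, for some $(\omega,\omega')$, all links of the run, all admissible $\tau$ and all $k$ satisfy

$$\operatorname{dist}(\rho_k,\mathcal B)\ge Q^{-4}|\rho_k|,\tag{A.2}$$

$$\operatorname{dist}(\hat z_{1,k},\mathcal B)\ge\delta M_k,\qquad|\hat z_{2,k}|\ge\delta M_k.\tag{A.3}$$

There are $O(Q^3)$ triples $(k,\kappa,m)$. Fix one. Varying $\omega$ with $\omega'$ fixed shows that (A.2) fails on a set of area $O(Q^{-4})$. If $W_k\le Q^{-5}$, then (A.3) follows from (A.2) for $\rho_{i+1}=\tau$.

If $W_k>Q^{-5}$, move along a line on which $\omega+\omega'm/H$ is constant and $\tau$ is admissible. On this line, $\tau$, $M_k$ and all $\rho_l$ are constant. For $l\in\mathcal L_k$, the index $m'=m(\rho_{l+1})$ satisfies $|m'|>|m|$, and hence $\operatorname{sign}(m')([m']-m)\ge1$. Therefore

$$\frac{dD_k}{d\omega'}\ge\frac{W_k|\tau|}{2H}\ge\tfrac14Q^{-6}M_k .$$

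The values of $D_k$ that violate (A.3) have measure $O(q\delta M_k)$. By Fubini's theorem, (A.3) fails on a set of area $O(qQ^{-4})$. The total excluded area is $O(q/Q)<1/100$, which proves the claim.

We keep these parameters in all reference quantities, including $g$ and $\lambda_m$ below. In the actual problem we round them down to multiples of $\theta$. This changes each slope by a factor $1+O(\theta)$ and leaves the breakpoints unchanged.

**Step 2: the induction hypothesis.** We show that, if $i$ is the $t$-th step of the run, then

$$x^{(i+1)}=e^{(i+1)}\big(\xi+O(\theta)\big),\qquad e^{(i+1)}=\tau\exp(O(t\theta)).\tag{A.4}$$

Here $\xi=(0,0,3)$ for $t=1$ and $\xi=(0,\frac32,\frac32)$ otherwise, while $\tau=\kappa\lambda_m$ with

$$\kappa\in\mathcal T_i,\qquad|\tau|\ge\max\{2^{|m|+1},\Theta/6\}.$$

For $t=1$, this follows from (15), with $\tau=\alpha_i\lambda_0/6$.

Note that (A.4) implies $|x_3^{(i+1)}|\ge|\tau|$. If $|\tau|\ge S^5$, the lemma is proved. Otherwise $|m|<H$, so $\tau$ is admissible, and we proceed to the next link $(i,j)$.

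**Step 3: the short steps.** We prove, for $i<k\le j$ and $p=1,2$, that

$$e^{(k)}=\pi_ke^{(i+1)}\exp\Big(O\Big(\frac{k-i}{\delta\Theta}\Big)\Big),\qquad z_p^{(k)}=\hat z_{p,k}+O(Q\theta M_k).\tag{A.5}$$

For $k=i+1$, this follows from (A.4). Suppose that it holds up to some $k<j$. Drop the index $k$ and set $E=(1+\alpha)|e|$. We use the second estimate only in the weaker form $|z_p-\hat z_p|\le\delta M/10$, so the constants do not grow along the induction.

Recall that $M\ge1$ and $(1+\alpha)\beta\le2/\Theta$. From (12), $x_1=z_1+e-\bar v$ and $|x_1^+|\le|x_1-\alpha r|$, we obtain

$$\|v\|=O\big(\beta(M+|e|)\big),\qquad\|v^+\|=O\big(\beta(M+E)\big).$$

Consequently,

$$x_p=z_p+e+O\big((M+E)/\Theta\big),\qquad x_p^+=z_p+(1-\alpha)e+O\big((M+E)/\Theta\big).$$

If $E\le\delta M/2$, both $x_p$ and $x_p^+$ are at distance less than $\delta M$ from $\hat z_p$. By (A.3), they lie in the same open linear piece, so $v^+=v$. If $E>\delta M/2$, then

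$$|\bar v^+-\bar v|=O(\beta E/\delta)=O\big(|e|/(\delta\Theta)\big).$$

In either case, (A.1) gives the first estimate in (A.5) for $k+1$.

Next, (A.1) and (12) give $x_1^+=z_1+e^++O((1+|x_1^+|)/\Theta)$. Hence

$$x_1^+=\rho_{k+1}\big(1+O(Q\theta)\big)+O(M).$$

If $|\rho_{k+1}|\ge Q^5M$, then $k\in\mathcal L_{k+1}$, and (A.2) places $x_1^+$ in the same piece as $\rho_{k+1}$. Thus $v_1^+=g(\rho_{k+1})(1+O(\theta))$. Otherwise, both $\alpha v_1^+$ and $D_{k+1}-D_k$ are $O(Q^5M/\Theta)$. Also, $\alpha v_2^+=O(1/\Theta)$.

Since $M_k$ is nondecreasing, the sum of these errors over the steps of the link performed so far is $O(\theta M_{k+1})$. Adding the initial error $O(Q\theta|\tau|)$ and using (A.1) proves the second estimate in (A.5).

**Step 4: the long step.** Let $k=j$, again dropping the index, and set $u=\alpha\beta\ge\Theta$. Since the link is not resonant, one of the following cases occurs.

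*(a) $|\rho_j|\le\beta M/\Theta$.* Then $x_1$ is in the same open piece as $\hat z_1$, and $|g(\hat z_1)|\ge\beta\delta M/3$. Because $M\ge\Theta/6$, both $e$ and $v_2$ are $O(\theta|g(\hat z_1)|)$. Hence

$$r=-\tfrac13g(\hat z_1)\big(1+O(\theta)\big).$$

We set $\tau'=\frac29\alpha g(\hat z_1)$.

*(b) $|\rho_j|\ge\Theta\beta M$.* Then $\bar v=O(|e|/\Theta)$, so $r=e(1+O(\theta))$. We set $\tau'=-\frac23\alpha\pi_j\tau$.

In both cases,

$$|r|\ge\beta\delta M/10,\qquad|\tau'|\ge(\delta u/20)M\ge(\delta u/20)|\tau|.\tag{A.6}$$

It follows that $\|x\|=O(M+|r|)=O(\theta\alpha|r|)$. The point to which the proximal operator is applied is therefore $-\alpha r(\mathbf 1+O(\theta))$. Its third component is left unchanged, and its second moves by at most $\alpha\mu=O(\theta\alpha|r|)$. For the first, $\alpha|v_1^+|=O(\alpha|r|)$, and (12) gives $|x_1^+|=O(\alpha|r|/u)$. Thus

$$x^+=-\alpha r\big((0,1,1)+O(\theta)\big),\qquad e^+=-\tfrac23\alpha r\big(1+O(\theta)\big).$$

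Together with (A.5), this proves (A.4) for $t+1$ and $\tau'$.

The coefficient of $\tau'$ belongs to $\mathcal T_j$. In case (b), the index $m$ is unchanged. In case (a), the new index $m=m(\hat z_1)$ satisfies $2^{|m|+1}\le4M\le|\tau'|$. The induction is complete, and the lemma follows by multiplying the inequalities (A.6), starting from $|\tau|\ge\alpha_i\beta/6$ at the first step of the run. □

## Appendix B. Proof of Theorem 5.2

Let $P=\lfloor\varepsilon^{-1/12}\rfloor$, and let $\mathcal X$ be the grid of mesh $1/(2P^3)$ on $[1,P]$. For each $(\xi_1,\xi_2)\in\mathcal X^2$, take two copies of

$$\tfrac14(x_1+x_2)^2+\frac{x_1^2}{2\xi_1}+\frac{x_2^2}{2\xi_2},$$

started at $(1,0)$ and $(0,1)$. The first term, whose Hessian we call $A_0$, belongs to $f_0$, and the other two belong to $f_1$. The direct sum has $L=1$, $\gamma=1/2$, $x^*=0$ and $\|x^{(0)}\|^2\le8P^8$.

On each block, $N$ iterations apply the product $U(\xi_1,\xi_2)$ of the matrices

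$$(1-\nu_k)I+\nu_k\operatorname{diag}\Big(\frac{\xi_1}{\xi_1+\alpha_k},\frac{\xi_2}{\xi_2+\alpha_k}\Big)(I-\alpha_kA_0).$$

In either variable $\xi$, an entry of $U$ is a polynomial of degree at most $N$ divided by $\prod_k(\xi+\alpha_k)$.

Suppose that $x^{(N)}$ is an $\varepsilon$-solution. We may assume $N\le P$. On the grid, all entries of $U$ have modulus at most $4/P$. Split $[1,P]$ into intervals of length $1/P$. On each of them the denominator varies by a factor at most $e$. Markov's inequality [7] states that $\max|p'|\le2N^2|I|^{-1}\max|p|$ for a polynomial $p$ of degree at most $N$ on an interval $I$. It shows that the maximum of the numerator on each interval is at most twice its maximum on the grid points of that interval. Applying this in both variables, the entries of $U$ are $O(1/P)$ on $[1,P]^2$.

Now substitute $s^2=(\xi-1)/(P-\xi)$. In one variable, an entry becomes a rational function of $s$, bounded at infinity, with denominator $\prod_k(s^2+\sigma_k^2)$, where $\sigma_k=\sqrt{(1+\alpha_k)/(P+\alpha_k)}$. Real values of $s$ correspond to $\xi\in[1,P)$. By the maximum principle, its modulus for $\operatorname{Im}s>0$ is at most its supremum on the real line times

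$$B(s)=\prod_k\Big|\frac{s+\mathrm i\sigma_k}{s-\mathrm i\sigma_k}\Big|.$$

Take $\xi=-1+\mathrm i4^j$ with $4\le4^j\le P/2$. The corresponding root $s_j$ has argument in $[\pi/4,5\pi/12]$, and its modulus is within a factor $2$ of $2^j/\sqrt P$. Hence, for every $\sigma>0$,

$$\ln\Big|\frac{s_j+\mathrm i\sigma}{s_j-\mathrm i\sigma}\Big|\le\frac{2\sigma|s_j|}{|s_j-\mathrm i\sigma|^2}\le30\min\Big\{\frac\sigma{|s_j|},\frac{|s_j|}\sigma\Big\}.$$

The sum of these bounds over $j$ is $O(1)$. Some $j$ therefore satisfies $\ln B(s_j)=O(N/\ln P)$. The conjugate point $\bar\xi$ corresponds to $-\bar s_j$, where $B$ has the same value. Using the estimate in one variable and then in the other, every entry of $U(\xi,\bar\xi)$ has modulus at most

$$O(1/P)\exp\big(O(N/\ln P)\big).$$

On the other hand, $\xi+\bar\xi=-2$, so the matrix $A_0+\operatorname{diag}(1/\xi,1/\bar\xi)$ is singular. Its null vector is fixed by every factor of $U(\xi,\bar\xi)$. Some entry of $U(\xi,\bar\xi)$ thus has modulus at least $1/2$. This forces $N\ge c'\ln^2P$ for an absolute constant $c'>0$, which proves the theorem. □
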